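# Identity Bridge at Every Complexity: When a Uniform-Attention Transformer Composes Many Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that knows two facts often cannot answer the question that chains them. Lin, Chen and Xu showed that the identity bridge, which trains each bridge token to predict itself, repairs this failure in a one-layer uniform-attention model (Emb–MLP). Their theorem needs one relation per hop, many entities and a uniqueness assumption. We prove out-of-distribution (OOD) generalization for every number $N\ge2$ of subjects and all numbers $C,D$ of first- and second-hop relations, provided distinct facts have distinct targets. The result covers every symmetric max-margin solution and every global minimizer under small weight decay.

For $D=1$ we prove that the max-margin solution is unique whenever $C=1$ or $\max(N,C)$ is large, and we find its margin. The margin tends to $\sqrt{1-1/\sqrt2}$ for $C=1$ and is asymptotic to $\max(N,C)^{-1/2}$ for $C\ge2$. The condition on targets cannot be dropped. When relations share their answers through shifts, symmetric solutions have accuracy at most $1/C$, and they can fall to chance as soon as $C\ge3$.

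## 1 Introduction

Transformers trained on the facts $a\to b$ and $b\to c$ often fail on the composed query $a\to c$ (Wang et al., 2024; Balesni et al., 2025). Lin et al. (2025) proposed adding the zero-hop examples $b\to b$. For Emb–MLP they proved that the minimum nuclear norm classifier then answers every composed query correctly.

Their proof treats complexity one, where each subject has a single answer and the relation tokens do not help to identify it. Their experiments allow $C$ first-hop relations, and there accuracy falls as $C$ grows. Two questions remain.

1. Can the identity bridge teach composition when the answer depends on the relations as well as on the subject?
2. Is the loss of accuracy caused by the number of relations, or by another feature of the data?

We answer both in the same model, with the same training format and convex program. Our contributions are as follows.

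1. We prove OOD generalization for all $N\ge2$ and $C,D\ge1$ when the hop maps are injective (Theorem 1). The theorem of Lin et al. is the case $C=D=1$ with $N$ large.
2. For $D=1$ we replace the uniqueness assumption by a proof, for every $N$ at $C=1$ and for all but finitely many pairs $(N,C)$. We also determine the asymptotic margin (Theorem 2).
3. We show that shared answers obstruct composition (Theorem 3). This caps the accuracy of symmetric solutions at $1/C$ on the high-complexity dataset of Lin et al. On a dataset of the same size, the bridge yields no information about the answer when $C\ge3$ and $N$ is large.

## 2 Related Work

**Theory of the identity bridge.** The closest result is Theorem 1 of Lin et al. (2025). It builds on the nuclear norm analysis of out-of-context reasoning by Huang et al. (2025). Xu et al. (2026) prove a finite-time guarantee for layer-wise training of an attention block, also with one relation per hop. Ma et al. (2026) apply the bridge to the reversal curse and assume that the optimum is unique. Venuto and Venuto (2026) report a GPT-2-like setting in which the bridge alone gives no composition.

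**Symmetry and margin maximization.** We take the convex reformulation, and the reduction to small blocks by symmetry, from Huang et al. and Lin et al. Dual certificates for related problems appear in Thrampoulidis et al. (2022) and Morwani et al. (2023). Du et al. (2026) study how symmetries of the data pass to optimal logits. The link between weak regularization and maximum margin is due to Rosset et al. (2003) and Wei et al. (2019).

## 3 Preliminaries

### 3.1 Two-hop Reasoning Task Setup

There are $N\ge2$ subjects $a_i$, $C$ first-hop relations $r_j$, $NC$ bridges $b_{ij}$, $D$ second-hop relations $s_l$, and a set of answers. The bridges with a fixed $j$ form a *slice*. The training set consists of all examples
$$(a_i,r_j)\mapsto b_{ij},\qquad (b_{ij},s_l)\mapsto g_2(b_{ij},s_l),\qquad (b_{ij})\mapsto b_{ij}.$$
The OOD queries are $(a_i,r_j,s_l)\mapsto g_2(b_{ij},s_l)$. None of them is used in training.

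**Data complexity.** We consider two families.

- In the *injective dataset*, the $NCD$ answers $g_2(b_{ij},s_l)=c_{ijl}$ are distinct. Each subject has $CD$ answers.
- In a *shift dataset*, $D=1$ and there are $N$ answers, with $g_2(b_{ij},s_1)=c_{i+t_j}$ for distinct $t_1,\dots,t_C\in\mathbb Z_N$. The high-complexity dataset of Lin et al. uses consecutive shifts.

At $C=D=1$ both families give the dataset of their theorem.

### 3.2 Model Architecture

The inputs are the subjects, bridges and relations. The outputs are the bridges and answers.

**Definition 1 (Emb–MLP).** Given an embedding matrix $E$ and a projection $W_{\rm proj}$, put $W=EW_{\rm proj}$. The logits of a prompt $X$ are $f_W(X)=\sum_{x\in X}W[x,\cdot]$. The embedding dimension is at least the size of the input vocabulary.

The *gap* of an example $(X,y)$ against an output $y'\ne y$ is $f_W(X)_y-f_W(X)_{y'}$. Its *margin* $q(X,y)$ is its smallest gap. Accuracy refers to argmax prediction with ties broken uniformly.

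## 4 Main Results

### 4.1 Motivation: what changes with several relations

We study the max-margin program of Lin et al.:
$$\min_W\ \|W\|_*\quad\text{subject to}\quad q(X,y)\ge1\ \text{ for all training examples }(X,y).\tag{P}$$
Call $W$ *symmetric* if it is invariant under every relabeling of tokens that preserves the five token classes and the training set. Averaging shows that (P) has a symmetric solution. The uniqueness assumption of Lin et al. serves to ensure that all solutions are symmetric.

For $C\ge2$, a subject-to-answer association is no longer enough. The row of $r_j$ must also favor the answers reached through its slice, although $r_j$ never occurs in a training example labeled by an answer.

The identity examples are needed for this. Without them, one can permute the bridge inputs together with the answers and fix everything else. Averaging then gives a symmetric solution whose subject and first-hop relation rows are constant on the answers.

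### 4.2 Theory: uniform-attention analysis at every complexity

**Theorem 1 (Positive OOD margin at every complexity).** Consider the injective dataset with any $N\ge2$ and $C,D\ge1$. Every symmetric solution of (P) satisfies
$$q\big((a_i,r_j,s_l),c_{ijl}\big)>0\qquad\text{for all }i,j,l.$$

**Proof sketch.** Symmetry splits $W$ into small blocks, which are coupled by the constraints. The subject-to-answer and relation-to-answer weights are corner entries of two $2\times2$ blocks. We compare these blocks with a third through complementary slackness, without determining which constraints are active. This shows that both corners are nonnegative. A zero corner would require a large multiplier on one constraint, which we rule out. See Appendix B.3.

**Theorem 2 (Uniqueness and sharp margin).** Consider the injective dataset with $D=1$. There is an absolute constant $N_0$ such that (P) has exactly one solution whenever $C=1$ or $\max(N,C)\ge N_0$. All OOD queries have the same margin $q$, and:

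(a) If $C=1$, then $q>1/2$ for every $N\ge2$, and $q\to\sqrt{1-1/\sqrt2}\approx0.541$ as $N\to\infty$.

(b) If $C\ge2$, then $q=(1+o(1))\max(N,C)^{-1/2}$ as $\max(N,C)\to\infty$.

Part (a) removes both extra hypotheses from the theorem of Lin et al. Part (b) shows that a second relation keeps the accuracy perfect but changes the order of the margin.

**Proof sketch.** We construct a solution with rank-one blocks, together with a dual certificate. The certificate fixes the row and column spaces of all solutions, and the tight constraints remove the remaining freedom. See Appendix B.4.

**Theorem 3 (Failure with shared answers).** Consider a shift dataset with $C\ge2$.

(a) No matrix $W$ has positive margin on all OOD queries. Every symmetric $W$ has OOD accuracy at most $1/C$.

(b) Fix $C$, let $N=nC$ and $t_j=jn$, and let $n$ be sufficiently large. If $C=2$, every symmetric solution of (P) has accuracy exactly $1/2$. If $C\ge3$, every symmetric solution gives all $N$ answers the same OOD logit, so its accuracy is at most $1/N$.

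**Proof sketch.** Part (a) follows from additivity of the logits. For (b) we give a nearly optimal primal–dual pair. When $C\ge3$, it forces every dual optimum to have norm below one on the only block that links subjects to answers. That block must then vanish. See Appendix B.5.

## 5 Another direction: weight decay

With weight decay, no symmetry hypothesis is needed. Let $\mathcal L$ be the total cross-entropy on the training set.

**Corollary 1.** Consider the global minimizers of $\mathcal L+\frac\mu2(\|E\|_F^2+\|W_{\rm proj}\|_F^2)$. On the injective dataset, for any $N\ge2$, any $C,D\ge1$ and all sufficiently small $\mu>0$, each of them has positive margin on every OOD query. On a shift dataset, for every $\mu>0$, each of them has accuracy at most $1/C$.

The proof is in Appendix B.6.

## 6 Discussion

**Conclusion.** The number of relations does not by itself limit the identity bridge in Emb–MLP. Composition succeeds at every complexity when facts have distinct targets, and it can fail completely when relations share answers. Giving each second-hop fact its own output token turns a shift dataset into an injective one, and so restores composition without two-hop supervision.

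**Limitations.** Our results concern global optima. For gradient descent, the guarantee of Lyu and Li (2019) gives only KKT points of the factorized problem. For $D\ge2$, and for finitely many pairs $(N,C)$ with $D=1$, we make no claim about nonsymmetric solutions of (P). For consecutive shifts we prove an upper bound and do not determine the exact accuracy.

## Appendix A. Notations and Definitions

Put
$$M=NC,\qquad \rho=\sqrt D,\qquad h=\sqrt{D/(D+1)},\qquad h'=h/\rho=\sqrt{1-h^2},$$
$$(n_1,n_2)=(N,C),\qquad (m_1,m_2,m_3)=(C,N,0),$$
$$w_1=\frac{N-1}M,\qquad w_2=\frac{C-1}M,\qquad w_3=\frac{(N-1)(C-1)}M .$$
Thus $w_km_k=1-1/n_k$ for $k=1,2$. For $y=(y_1,y_2,y_3)$ put $\bar y=\sum_kw_ky_k$ and
$$\Gamma_1(y)=\frac{y_1}C+\Big(1-\frac1C\Big)y_3,\qquad \Gamma_2(y)=\frac{y_2}N+\Big(1-\frac1N\Big)y_3,$$
$$\Gamma_3(y)=\frac{y_1}C+\frac{y_2}N+\Big(1-\frac1N-\frac1C\Big)y_3 .$$
When $C=1$, all variables, blocks and constraints with index 2 or 3 are omitted, except for the offset $\omega_2$ below. When $C\ge2$, exchanging subjects with first-hop relations exchanges $N$ with $C$ and index 1 with index 2.

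## Appendix B. Theoretical Details

### B.1 Preliminaries for KKT Conditions

The objective of (P) is finite and convex, and its constraints are affine. Hence the KKT conditions characterize optimality and the dual optimum is attained (Rockafellar, 1970, §28).

For multipliers $\lambda\ge0$ on the training gaps, define $G(\lambda)$ by $\langle G(\lambda),W\rangle=\sum\lambda\cdot{\rm gap}(W)$. The multipliers are *dual feasible* if $\|G(\lambda)\|_{\rm op}\le1$. For feasible $W$ and dual feasible $\lambda$,
$$\|W\|_*-\sum\lambda=\sum\lambda\,({\rm gap}(W)-1)+\big(\|W\|_*-\langle G(\lambda),W\rangle\big).\tag{1}$$
Both terms on the right are nonnegative, and both vanish at an optimal pair.

We use three standard facts.

**(F1)** Suppose $\|G\|_{\rm op}\le1$ and $\langle G,W\rangle=\|W\|_*$. Then $W=USV^\top$ with $S$ symmetric positive semidefinite, where $U,V$ hold the singular vectors of $G$ for the singular value 1.

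**(F2)** If $\Pi$ is an orthogonal projection with $\Pi W\ne0$, then $\|W-t\Pi W\|_*<\|W\|_*$ for $0<t\le1$. This holds because $W^\top W$ decreases in the semidefinite order.

**(F3)** A nonzero matrix $\begin{pmatrix}a&e\\b&d\end{pmatrix}$ has nuclear norm $\Sigma=\max\{|(a+d,b-e)|,\,|(a-d,b+e)|\}$. Its subgradients are therefore
$$\begin{pmatrix}g^a&g^e\\g^b&g^d\end{pmatrix}=\frac1\Sigma\begin{pmatrix}a+\epsilon d&e-\epsilon b\\b-\epsilon e&d+\epsilon a\end{pmatrix},$$
where $\epsilon\in[-1,1]$, and $\epsilon=\operatorname{sgn}(ad-be)$ if $ad\ne be$.

### B.2 Auxiliary Results

Consider the injective dataset. Write $u=\mathbf 1[i=i']-1/N$ and $v=\mathbf 1[j=j']-1/C$. Up to one additive constant for each class of rows, a symmetric matrix has the following entries.

| row | column $b_{i'j'}$ | column $c_{i'j'l'}$ |
|---|---|---|
| $a_i$ | $\alpha_1u+\omega_1$ | $x_1u$ |
| $r_j$ | $\alpha_2v+\omega_2$ | $x_2v$ |
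| $b_{ij}$ | $\beta_1u/C+\beta_2v/N+\beta_3uv+\tau$ | $\delta_1u/C+\delta_2v/N+\delta_3uv$ |
| $s_l$ | $-\sigma$ | $\gamma(\mathbf 1[l=l']-1/D)$ |

Set $\gamma=1$ if $D=1$. Define $\omega=\omega_1+\omega_2$ and
$$W_k=\begin{pmatrix}\sqrt{m_k}\,\alpha_k&\rho\sqrt{m_k}\,x_k\\ \beta_k&\rho\delta_k\end{pmatrix}\ (k=1,2),\qquad W_3=(\beta_3,\ \rho\delta_3),$$
$$Z=\Big(\frac{\omega^2}{N+C}+\tau^2+\frac{D\sigma^2}M\Big)^{1/2}.$$

**Lemma 1 (Reduced program).** On symmetric matrices, (P) reduces to minimizing
$$\sum_kw_k\|W_k\|_*+\frac{D-1}{\sqrt M}\,\gamma+hZ$$
subject to $\alpha_k,\ \gamma,\ \Gamma_k(\beta),\ \Gamma_k(\delta)\ge1$ and
$$L:=\omega+\sum_{k\le2}\Big(w_km_k\alpha_k-\max\{w_km_kx_k,\,-x_k/n_k\}\Big)\ge1,\tag{2}$$
$$\tau+\bar\beta-\bar\delta\ge1,\tag{3}$$
$$\sigma+(1-1/D)\gamma-(\tau+\bar\beta-\bar\delta)\ge1.\tag{4}$$

*Proof.* Split each of $\mathbb R^N,\mathbb R^C,\mathbb R^D$ into constant and zero-sum vectors. In orthonormal bases, $W$ becomes a direct sum of $Mw_k$ copies of each $W_k$, $D-1$ copies of $\sqrt M\gamma$, zeros, and one $4\times2$ block $W_0$. The block $W_0$ acts on the vectors that are constant on each token class.

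It sends the unit vector $(\sqrt D,-1)/\sqrt{D+1}$ to
$$h\sqrt M\,(\sqrt N\omega_1,\ \sqrt C\omega_2,\ \sqrt M\tau,\ -\sqrt D\sigma).$$
So $\|W_0\|_*$ is at least the length of this vector. Equality holds when the additive constants make all rows sum to zero, and these constants affect no gap. The gaps involve $\omega_1,\omega_2$ only through $\omega$, and minimizing over the split gives $\|W_0\|_*=MhZ$. Dividing by $M$ gives the objective.

The first group of constraints compares each label with the other outputs of its own class. Constraint (2) compares a first-hop label with the best answer. Given the first group, the best answers for an identity example and the best bridge for a second-hop example carry the same indices $i,j$. This gives (3) and (4). ∎

**Lemma 2 (Optimality conditions).** At a solution of the reduced program, $\gamma=1$ and $D\sigma^2\ge4$. Let $\kappa,\nu,\eta$ be the multipliers of (2), (3), (4), and put $\theta=\nu-\eta$. Then
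$$\kappa=\frac{h\omega}{(N+C)Z},\quad \theta=\frac{h\tau}Z,\quad \eta=\frac{hD\sigma}{MZ},\qquad (N+C)\kappa^2+\theta^2<h^2.\tag{5}$$
There are subgradients $G_k\in\partial\|W_k\|_*$, with $G_3=(g_3^b,g_3^d)$, such that
$$g_k^a\ge\sqrt{m_k}\,\kappa\ \text{ (with equality if }\alpha_k>1),\qquad x_kg_k^e\le0,\qquad g_k^e\ge-\sqrt{m_k}\,\kappa/\rho,\tag{6}$$
$$g_k^b=\ell_k(\beta)+\theta,\qquad \rho g_k^d=\ell_k(\delta)-\theta.\tag{7}$$
Here, for each $y\in\{\beta,\delta\}$,
$$\ell_1=p_1+\tfrac N{N-1}p_3,\qquad \ell_2=p_2+\tfrac C{C-1}p_3,\qquad \ell_3=p_1+p_2+\big(1-\tfrac1{(N-1)(C-1)}\big)p_3,\tag{8}$$
where $p_k=p_k(y)\ge0$ vanishes unless $\Gamma_k(y)=1$.

*Proof.* Stationarity in $(\omega,\tau,\sigma)$ says that $(\kappa,\theta,\eta)$ is a subgradient of $hZ$. Hence $\eta\le h\sqrt{D/M}<D/\sqrt M$. For $D\ge2$, stationarity in $\gamma$ then requires a positive multiplier on $\gamma\ge1$, so $\gamma=1$.

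Adding (3) and (4) gives $\sigma\ge1+1/D$. Thus $D\sigma^2\ge4$ and $Z>0$, which gives (5). Conditions (6) and (7) are stationarity in $\alpha_k,x_k,\beta_k,\delta_k$. The numbers $p_1,p_2,p_3$ are the multipliers of $\Gamma_1,\Gamma_2,\Gamma_3$ times $\frac N{N-1}$, $\frac C{C-1}$ and $1$. ∎

For $C\ge2$ we obtain two comparison rules. Write $g_k^y$ for $g_k^b$ if $y=\beta$, and for $g_k^d$ if $y=\delta$. Note that $\Gamma_3-\Gamma_2=(y_1-y_3)/C$.

**(R1)** If $g_1^y<g_3^y$, then $p_2>0$ by (8). Hence $\Gamma_2(y)=1$ and $y_1\ge y_3$.

**(R2)** If $y_1>y_3$, then $\Gamma_3(y)>1$. Hence $p_3=0$ and $g_3^y\ge g_1^y$.

Both rules also hold with indices 1 and 2 exchanged.

### B.3 Proof for Theorem 1

**Proposition 1 (Signs).** For $k=1,2$, write $W_k$ and $G_k$ as in (F3). Then
$$b>0,\qquad d\ge0,\qquad 0\le e\le b,\qquad be\le ad,\qquad \epsilon>0.$$
Consequently $g_k^a,g_k^d>0$ and $0\le g_k^b\le b/\sqrt{b^2+d^2}$. Also $\beta_3,\delta_3\ge0$.

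*Proof.* It suffices to treat $k=1$. Feasibility gives $a>0$. If $y_1\le0$ for some $y\in\{\beta,\delta\}$, then $\Gamma_1(y)\ge1$ forces $C\ge2$ and $y_3>0$. In that case $G_3=W_3/|W_3|$, so (R1) gives
$$y_1\le0\ \Longrightarrow\ y_3>0\ \text{ and }\ g_1^y\ge g_3^y>0.\tag{9}$$
By (F3),
$$\Sigma\,(eg_1^e+dg_1^d)=e^2+d^2+|ad-be|.$$
If $d\le0$, the left side is nonpositive by (6) and (9), so $d=e=0$. In particular $d\ge0$ always.

Suppose $e\ne0$, so that $d>0$. The inequality $eg_1^e\le0$ reads $e^2\le\epsilon be$. Hence $0<|e|\le|b|$ and $\Sigma bg_1^b=b^2-\epsilon be\ge0$. By (9), $b>0$. If $e<0$, then $ad>be$ and $\epsilon=1$, which contradicts $e^2\le\epsilon be$. So $e>0$ and $\epsilon>0$, and the latter implies $ad\ge be$.

Suppose $e=0$. Then $\Sigma g_1^b=b$, so $b>0$ by (9). If $d>0$, then $\epsilon=1$. If $d=0$, then $\epsilon a=\Sigma g_1^d>0$ by (9).

The bounds on $G_k$ now follow from (F3). Finally, if $y_3<0$, then (R2) gives $g_3^y\ge g_1^y\ge0$, contradicting $G_3=W_3/|W_3|$. ∎

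**Proposition 2 (No ties).** We have $x_1>0$, and $x_2>0$ if $C\ge2$.

*Proof.* By the exchange of indices, it suffices to exclude $x_1=0$. Assume $x_1=0$. Then $\epsilon=1$ unless $d=0$, so
$$G_1=\begin{pmatrix}\cos\varphi&-\epsilon\sin\varphi\\ \sin\varphi&\epsilon\cos\varphi\end{pmatrix},\qquad \tan\varphi=\frac b{a+d},\qquad 0<\varphi<\frac\pi2 .$$
Put
$$t=\frac{\sqrt C\,\kappa}h=\frac{\sqrt C\,\omega}{(N+C)Z}.$$
By (5), $t<1$. By (6), $0<\epsilon\sin\varphi\le th'$. Hence $\kappa>0$, $\omega>0$ and $L=1$. Moreover, if $\epsilon=1$, then $g_1^b<h'$ and $g_1^d>h$.

**Step 1: if $C\ge2$, then $\beta_3\le\delta_3$.** Suppose $\beta_3>\delta_3$. Then $g_3^b>h'$ and $g_3^d<h$.

We first check that $g_1^b<g_3^b$. This is clear if $\epsilon=1$. If $\epsilon<1$, then $d=0$, and (9) gives $\cos\varphi>g_1^d\ge g_3^d$, so $\sin\varphi<g_3^b$.

By (R1), $\beta_1\ge\beta_3$ and $\Gamma_2(\beta)=1\le\Gamma_2(\delta)$. Hence $\beta_2<\delta_2$, and Proposition 1 gives $g_2^b<h'<g_3^b$. By (R1) again, $\Gamma_1(\beta)=1\le\Gamma_1(\delta)$, so $\beta_1<\delta_1$. Therefore $\delta_1>\beta_1\ge\beta_3>\delta_3$. Then $d>0$ and $\epsilon=1$, and (R2) gives $g_3^d\ge g_1^d>h$, a contradiction.

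**Step 2: consequences.** We have $g_1^d\ge h$. For $d>0$ this was noted above, and for $d=0$ it follows from (9) and Step 1. Thus
$$\rho\tan\varphi=\frac{\rho\,\epsilon\sin\varphi}{g_1^d}\le t.$$
Also $g_1^a=\cos\varphi\ge h>\sqrt C\kappa$, so $\alpha_1=1$ by (6). The definition of $\varphi$ and the equation $L=1$ now give
$$\beta_1\le t(\sqrt C+\delta_1),\qquad \omega=\frac1N+\Big(1-\frac1C\Big)(x_2-\alpha_2).\tag{10}$$

**Step 3: the case $C=1$ or $\Gamma_2(\beta)>\Gamma_2(\delta)$.** If $C\ge2$, Step 1 gives $\beta_2>\delta_2$, and the inequality $be\le ad$ in block 2 gives $x_2\le\alpha_2$. So $\omega\le1/N$ in either case. Using $D\sigma^2\ge4$,
$$t^{-2}\ge\frac{N+C}C+\frac{4(N+C)^2}{NC^2\omega^2}>1+4N\ge9 .$$
If $C\ge2$, then $\Gamma_2(\beta)>1$, so (R1) gives $g_3^b\le\sin\varphi$. Hence $\beta_3\le\rho\delta_3\tan\varphi\le t\delta_3$. Together with (10), this yields in either case
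$$1\le\Gamma_1(\beta)\le t\,(1+\Gamma_1(\delta)).$$
Thus $\Gamma_1(\delta)>2$ and $p_1(\delta)=0$.

On the other hand, $\ell_1(\delta)=\rho g_1^d+\theta\ge h-|\theta|>0$. So $C\ge2$ and $p_3(\delta)>0$. Then $\Gamma_3(\delta)=1$, which gives $\delta_3\ge\delta_1$, and hence $\delta_3\ge\Gamma_1(\delta)>2$. Therefore $\Gamma_2(\delta)\ge\delta_3/2>1$ and $p_2(\delta)=0$.

Now (7) and (8) give $0\le g_3^d<g_1^d\le\cos\varphi$, while $0\le g_3^b\le\sin\varphi$. This is impossible, because $W_3\ne0$ makes $G_3$ a unit vector.

**Step 4: the case $C\ge2$ and $\Gamma_2(\beta)\le\Gamma_2(\delta)$.** Since $\bar y=w_1y_1+(1-1/C)\Gamma_2(y)$, (3) and (10) give
$$\tau\ge1-w_1(\beta_1-\delta_1)\ge1-w_1\sqrt C\ge1-\frac1{\sqrt2}+\frac1{\sqrt2\,N}.\tag{11}$$
So $\theta>0$, and $\ell_2(\delta)>0$ by (7). Hence $\Gamma_2(\delta)=1$ or $\Gamma_3(\delta)=1$. Either equation gives $\delta_2\le N$, since all its terms are nonnegative.

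In block 2 we have $e^2\le be\le ad$, so $x_2^2\le\alpha_2\sqrt N$. By the AM–GM inequality, $x_2\le\alpha_2+\sqrt N/4$. Thus $\omega\le1/N+\sqrt N/4$ by (10).

By (7), $\theta\le g_1^b\le\tan\varphi\le t/\rho$. Substitute (5), and use $h\rho\ge1/\sqrt2$ and $N+C\ge2\sqrt{NC}$. This gives
$$\tau\le\frac{\sqrt C\,\omega}{h\rho\,(N+C)}\le\frac\omega{\sqrt{2N}}\le\frac1{4\sqrt2}+\frac1{\sqrt2\,N},$$
which contradicts (11). ∎

*Proof of Theorem 1.* Up to a constant, the query $(a_i,r_j,s_l)$ gives $c_{i'j'l'}$ the logit $x_1u+x_2v+\mathbf 1[l=l']$. Let $x_{\min}=\min_kx_k$, which is positive by Proposition 2. Every gap against a wrong answer is at least $\min(1,x_{\min})$, and one such gap equals $x_{\min}$.

The best bridge is $b_{ij}$. The gap against it is $\sigma+1-1/D-L\ge2-L$. If $\kappa>0$, then $L=1$. If $\kappa=0$, then $\omega=0$, and $\alpha_k=1$ by (6) because $g_k^a>0$. In that case
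$$2-L\ge\frac1N+\Big(1-\frac1N\Big)x_1\ge\min(1,x_1).$$
Altogether,
$$0<\min(1,x_{\min})\le q\le x_{\min}.\tag{12}$$
∎

### B.4 Proof for Theorem 2

Here $\rho=1$ and $h=1/\sqrt2$.

**Step 1: a candidate.** For $\beta_1,\beta_2>0$ and $\beta_3\in\mathbb R$, set
$$\alpha_k=\delta_k=1,\qquad x_k=1/\beta_k,\qquad\sigma=2,$$
$$\tau=1-\sum_kw_k(\beta_k-1),\qquad \omega=\Big[1-\sum_{k\le2}w_km_k(1-1/\beta_k)\Big]_+ .$$
All constraints hold, except possibly $\Gamma_k(\beta)\ge1$. Each $W_k$ has rank one, with norm
$$\Phi_k=(\beta_k^2+1+m_k+m_k/\beta_k^2)^{1/2},$$
where the terms in $m_3=0$ are omitted. The function $\sum w_k\Phi_k+hZ$ of $\beta$ is continuously differentiable. It tends to infinity at infinity and at the boundary of its domain. Choose a minimizer and define $\kappa,\theta,\eta$ by (5). Then
$$\Phi_k'=\frac{\beta_k-m_k/\beta_k^3}{\Phi_k}=\theta+\frac{m_k\kappa}{\beta_k^2}.\tag{13}$$

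Let $G_3=W_3/\Phi_3=(\theta,\sqrt{1-\theta^2})$. For $k\le2$, define $G_k$ by the formula in (F3) with
$$\epsilon_k=\sqrt{m_k}\,(1/\beta_k^2+\kappa\Phi_k/\beta_k)>0.$$
Then $g_k^e=-\sqrt{m_k}\kappa$, and $g_k^b=\theta$ by (13). Since $g_k^b+g_k^e=(1-\epsilon_k)(b+e)/\Phi_k$, we have $\epsilon_k<1$ exactly when $\theta>\sqrt{m_k}\kappa$. Also $g_k^a\ge\sqrt{m_k}/\Phi_k$ and $g_k^d\ge1/\Phi_k$.

Take $p_k(\beta)=0$ and $\nu=\theta+\eta$. The candidate is a KKT point once we verify the following.

1. $\theta>\sqrt{m_k}\,\kappa$ and $\kappa\le1/\Phi_k$ for $k\le2$.
2. $\Gamma_k(\beta)\ge1$ for all $k$.
3. The numbers $p_k(\delta)$ that solve (8) with $\ell_k=g_k^d+\theta$ are positive.

We will also see that $\beta_1,\beta_2>1>\beta_3>0$. Then (12) gives $q=1/\max_{k\le2}\beta_k$.

**Step 2: verification for $C=1$.** Here $\Phi_1=\beta_1+1/\beta_1$, and (13) reads $\beta_1^2=(1+\kappa)/(1-\theta)$. Since $3\kappa^2+\theta^2<1/2$, Cauchy–Schwarz gives $\kappa+4\theta<\sqrt{49/6}<3$. Hence $\beta_1<2$ and $\tau>1/N$.

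It follows that $\theta>0$, $\beta_1>1$ and $\omega\le1<(N+1)\tau$. So $\theta>\kappa$. From $Z\ge2/\sqrt N$ we get $\kappa<1/4<1/\Phi_1$. Finally $p_1(\delta)=g_1^d+\theta>0$. This proves the three conditions, and $q>1/2$.

As $N\to\infty$ we have $\kappa\to0$, so $\limsup\beta_1^2\le1/(1-h)<4$. Thus $\tau$ stays bounded away from zero, and $\theta\to h$. Therefore $q\to\sqrt{1-h}$.

**Step 3: verification for $C\ge2$.** By the exchange of indices, assume $C\le N$. Let $N$ be large. All estimates below are uniform in $C$.

If $\beta_k^2\ge3m_k$ for some $k\le2$, then $m_k\ge2$ gives
$$\Phi_k'=\frac{1-m_k/\beta_k^4}{\sqrt{(1+m_k/\beta_k^2)(1+1/\beta_k^2)}}\ge\frac{17/18}{\sqrt{14/9}}>\frac34 .$$
By (5), the right side of (13) is then at most $h+O(N^{-1/2})$, a contradiction. So $\beta_k^2<3m_k$ for $k\le2$. Also $\beta_3=\theta/\sqrt{1-\theta^2}<1$. Hence
$$\tau\ge1-\frac{\sqrt{3C}-1}C-\sqrt{3/N}\ge\frac14-o(1).$$
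Thus $\theta>0$. By (13), $\beta_k^4>m_k$ for $k\le2$, so $\beta_k>1$ and $\omega\le1$. Now $Z^2=\tau^2+O(1/N)$, and
$$\theta=h-O(1/N),\qquad \kappa=O(1/N),\qquad \beta_3=1-O(1/N),\qquad \Phi_k\le\sqrt{6N}.$$
This proves condition 1.

For $k\le2$, (13) gives $\theta\le\beta_k/\sqrt{\beta_k^2+1+m_k}$, that is, $\beta_k\ge\beta_3\sqrt{1+m_k}$. Therefore
$$m_k(\Gamma_k(\beta)-1)=(\beta_k-1)-(m_k-1)(1-\beta_3)\ge\tfrac13\sqrt{m_k}-O(m_k/N)>0.$$
Also $\Gamma_3(\beta)>\Gamma_2(\beta)$, because $\beta_1>\beta_3$. This proves condition 2.

Solving (8) gives
$$p_3=w_3(\ell_1+\ell_2-\ell_3),\qquad p_1=\ell_1/C+(1-1/C)(\ell_3-\ell_2),$$
and symmetrically for $p_2$. We have
$$\ell_1+\ell_2-\ell_3=g_1^d+g_2^d+\theta-\sqrt{1-\theta^2}\ge2/\sqrt{6N}-O(1/N)>0.$$
Moreover, $\|G_k\|_{\rm op}\le1$ gives $g_k^d\le\sqrt{1-\theta^2}$, so $\ell_3\ge\ell_k>0$. This proves condition 3.

If $m_k\to\infty$, then $\beta_k^2\asymp m_k$, and (13) gives $(1+m_k/\beta_k^2)^{-1/2}\to h$. So $\beta_k^2\sim m_k$. In particular $\beta_2^2\sim N$. If $C\le N/3$, then $\beta_1^2<N$, and otherwise $\beta_1^2\sim C\le N$. Hence $q\sim N^{-1/2}$.

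**Step 4: uniqueness among all matrices.** Let $W^\star$ be the solution just constructed. Multiply each reduced multiplier by $M$ and spread it evenly over the tight constraints of (P) that it represents. By stationarity, the resulting matrix $G(\lambda)$ has blocks $G_k$ and $W_0/\|W_0\|_*$. So $\lambda$ is dual optimal.

For $k\le2$, the singular values of $G_k$ are $1$ and $\epsilon_k<1$. Hence the matrices $U,V$ of (F1) span the column and row spaces of $W^\star$. These spaces have two properties.

- The row space consists of the pairs $(f,\Psi f)$ of bridge and answer coordinates. Here $\Psi$ acts as $-1$ on constants and as $1/\beta_k$ on the $k$-th component. Both $\Psi$ and $\Psi-I$ are invertible.
- A vector in the column space is determined by its bridge coordinates, because $\tau$ and all $\beta_k$ are nonzero.

Let $W$ be any solution of (P), and put $\Delta=W-W^\star$. By (1) and (F1), $\Delta=USV^\top$ with $S$ symmetric, and $\Delta$ has zero gap wherever $\lambda>0$.

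Since $\nu,\eta>0$, adding the gaps behind (3) and (4) gives $\Delta[s_1,b_{ij}]=\Delta[s_1,c_{ij1}]$ for all $i,j$. As $\Psi-I$ is invertible, row $s_1$ of $\Delta$ vanishes.

Only the column of $U$ that comes from $W_0$ is nonzero at $s_1$. So the corresponding row of $S$ vanishes, and by symmetry so does the corresponding column. Every row of $\Delta$ therefore has mean zero on the answers.

All $p_k(\delta)$ are positive, so each bridge row of $\Delta$ is constant on the answers, and hence zero there. As $\Psi$ is invertible, the bridge rows vanish entirely. The second property gives $\Delta=0$. ∎

### B.5 Proof for Theorem 3

**Part (a).** Let $\psi=W[r_1,\cdot]-W[r_2,\cdot]$. If the queries $(a_i,r_1,s_1)$ and $(a_i,r_2,s_1)$ both have positive margin, adding their gaps against each other's labels gives $\psi(c_{i+t_1})>\psi(c_{i+t_2})$. This cannot hold for all $i$, since both sides have the same sum over $i$.

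A symmetric $W$ is invariant under shifts of $i$, so its relation rows are constant on the answers. The set $S_i$ of top answers for $(a_i,r_j,s_1)$ is then independent of $j$. The probability of a correct prediction is at most $\mathbf 1[c_{i+t_j}\in S_i]/|S_i|$. These bounds sum over $j$ to at most one.

**Part (b).** Constants may depend on $C$. Relabel the subjects as $(i,z)$, the bridges as $(i,z,j)$ and their answers as $(i,z+j)$, with $i\in[n]$ and $z,j\in\mathbb Z_C$. Call $i$ the *group*. The symmetries include permutations of the groups and shifts of $z$ and of $j$.

**Step 1: blocks.** Decompose the functions on bridges orthogonally into five spaces:

- $V_0$, the constants;
- $V_1$, the zero-sum functions of the group;
- $V_S$, the functions of the subject that sum to zero in each group;
- $V_A$, the functions of the answer that sum to zero in each group;
- $V_R$, the remainder.

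Their dimensions are $1$, $n-1$, $n(C-1)$, $n(C-1)$ and $n(C-1)^2$. Identify the subject space isometrically with $V_0\oplus V_1\oplus V_S$, and the answer space with $V_0\oplus V_1\oplus V_A$.

For any matrix $Y$, let $Y_\chi$ be the small matrix of normalized traces of $Y$ between the copies of $V_\chi$. Rows are ordered (subject, bridge) and columns (bridge, answer). For $Y_0$ we keep only the bridge row. Each $Y_\chi$ is an average of compressions to mutually orthogonal subspaces, so
$$\|Y_\chi\|_{\rm op}\le\|Y\|_{\rm op},\qquad \sum_\chi\dim V_\chi\,\|Y_\chi\|_*\le\|Y\|_* .\tag{14}$$

A symmetric $W$ has $W_1\otimes I_{n-1}$ as a direct summand. Its OOD logits on the answers are $x\,\mathbf 1[\text{same group}]$ plus a constant, where $Cx$ is the upper right entry of $W_1$.

**Step 2: a dual point.** Consider five families of constraints, with the following total multipliers.

| example | competitor | total divided by $M$ |
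|---|---|---|
| first hop | bridge in the same slice and another group | $\Lambda$ |
| second hop | answer in another group | $\Lambda'$ |
| identity | its own answer | $\vartheta$ |
| identity | bridge with the same subject | $(1-1/C)p$ |
| identity | bridge with the same answer | $(1-1/C)p'$ |

The kernel of the projection onto each $V_\chi$ is constant on the diagonal and on each family. So, however the multipliers are spread within the families, they produce the blocks
$$G_S=\begin{pmatrix}\sqrt C\Lambda\\ \vartheta+p'\end{pmatrix},\qquad G_A=\big(\vartheta+p,\ \sqrt C(\Lambda'-\vartheta)\big),\qquad G_R=\vartheta+p+p',$$
$$G_0=\vartheta\,(1,-\sqrt C),\qquad G_1=\begin{pmatrix}\sqrt C\Lambda&0\\ \vartheta&\sqrt C(\Lambda'-\vartheta)\end{pmatrix}+O\Big(\frac{\Lambda+\Lambda'}n\Big).\tag{15}$$

Put $\theta=(C+1)^{-1/2}$. Let $g=(1+\theta)/2$ if $C\ge3$ and $g=\sqrt\theta$ if $C=2$, and let $\bar g=\sqrt{1-g^2}$. Define $\tilde\lambda$ by spreading evenly the weights
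$$\vartheta=\theta,\qquad p=p'=g-\theta,\qquad \Lambda=\Lambda'-\theta=\bar g/\sqrt C.$$
Then $G(\tilde\lambda)$ is the direct sum of the blocks $\tilde G_\chi\otimes I$, and its relation rows vanish. The blocks $\tilde G_S,\tilde G_A,\tilde G_0$ are unit vectors. The block $\tilde G_R=2g-\theta$ equals $1$ for $C\ge3$ and lies in $(0,1)$ for $C=2$. Finally,
$$\tilde G_1=H+O(1/n),\qquad H=\begin{pmatrix}\bar g&0\\ \theta&\bar g\end{pmatrix},\qquad \|H\|_{\rm op}=\frac{\theta+\sqrt{\theta^2+4\bar g^2}}2 .$$
For $C\ge3$ we have $\theta<g^2$, so $\|H\|_{\rm op}<1$. For $C=2$, the singular values of $H$ are $1$ and $\bar g^2$. After scaling by $1-O(1/n)$, $\tilde\lambda$ is dual feasible in both cases.

**Step 3: a primal point.** Let $\alpha,y$ satisfy $y=\sqrt C\alpha g/\bar g$, and take
$$\tilde W_S=(\sqrt C\alpha,\ y)^\top,\qquad \tilde W_A=(y,\ \sqrt C\alpha),\qquad \tilde W_R=\frac{C-y}{C-1}.$$

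- For $C\ge3$, set $\alpha=C/(C-1)$ and $\tilde W_1=0$. Then $\alpha<y<C$, because $1/2<g\le3/4$ and $9C<7(C-1)^2$.
- For $C=2$, set $y=2$, so that $\alpha=(2\sqrt3-2)^{1/2}\approx1.21$. Set $\tilde W_1=\sqrt2\,(2-\alpha)\begin{pmatrix}1&\bar g\\ 1/\bar g&1\end{pmatrix}$.

Write $\tilde a$ for the diagonal entry of $\tilde W_1$ and $\tilde b$ for its lower left entry. Consider the first-hop gaps within a slice and the second-hop gaps among answers. Inside a group they equal $\alpha>1$. Across groups they equal $(1-1/C)\alpha+\tilde a/C^{3/2}=1$.

The identity gap against a bridge with the same subject or the same answer is $y/C+(1-1/C)\tilde W_R=1$. Against the other bridges of the group it is $2-\tilde W_R>1$. Across groups it is
$$\zeta=(1-1/C)(1+y/C)+\tilde b/C^2\in(1,2).$$

Choose $\tilde W_0$ proportional to $(1,-\sqrt C)$ so that each identity example has gap $1$ against its own answer. This requires an offset of $2-\zeta+O(1/n)$ between bridge and answer logits. So $\tilde W_0$ is a positive multiple of $\tilde G_0$, of size $\Theta(n)$.

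Finally, let row $r_j$ be three times the indicator of slice $j$, and let row $s_1$ be three times the indicator of the answers. These rows have nuclear norm $O(\sqrt n)$.

The resulting $\tilde W$ is feasible. The five families are tight, and all other gaps exceed $1$ by a positive constant. Each block of $\tilde W$ is aligned with the corresponding dual block, up to $O(1/n)$ for $\chi=1$. So (1) is $O(\sqrt n)$ for the pair $(\tilde W,\tilde\lambda)$. By optimality, it remains $O(\sqrt n)$ when either member is replaced by an optimum.

**Step 4: the case $C\ge3$.** Apply (1) to $\tilde W$ and a dual optimum $\lambda$. The multipliers outside the five families total $O(\sqrt n)$, and all multipliers total $O(n)$. So (15) holds for $G=G(\lambda)$ up to $o(1)$.

The second term of (1), together with (14), gives
$$\sum_\chi\dim V_\chi\,\big(\|\tilde W_\chi\|_*-\langle G_\chi,\tilde W_\chi\rangle\big)=O(\sqrt n),$$
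and each summand is nonnegative. For $\chi=S,A,0$, the block $\tilde W_\chi$ is a vector with $\dim V_\chi\,\|\tilde W_\chi\|_*=\Theta(n)$. Hence $G_\chi\to\tilde G_\chi$ for these three blocks. By (15), $G_1\to H$, so $\|G_1\|_{\rm op}<1$ for large $n$.

For a symmetric solution $W$, the equality $\langle G,W\rangle=\|W\|_*$ now forces $W_1=0$. Thus $x=0$, and all answers tie.

**Step 5: the case $C=2$.** Apply (1) to a symmetric solution $W$ and $\tilde\lambda$. The mean gap on each of the five families tends to $1$. By (14), for $\chi\ne0$ the blocks $W_\chi$ are bounded and $\|W_\chi\|_*-\langle\tilde G_\chi,W_\chi\rangle\to0$. In particular $W_R\to0$.

Write $W_S=(a_S,b_S)^\top$. The mean gap on the fifth family is $(b_S+W_R)/2$, so $b_S\to2$. Alignment with $\tilde G_S$ then gives $a_S\to\sqrt2\alpha$. The mean gap on the first family is $(a_S+a)/2^{3/2}$, where $a$ is the upper left entry of $W_1$. So $a\to\tilde a$. Since the top singular value of $H$ is simple, $W_1\to\tilde W_1$. Thus $x>0$ for large $n$, and the top answers are the two in the subject's group.

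It remains to compare them with the bridges. Adding an identity constraint and a second-hop constraint shows that row $s_1$ favors answers over bridges by at least $2$. It therefore suffices to show that $L$, the smallest first-hop gap against an answer, is less than $2$.

Assume $L>1$. The mean subject row and the mean first-hop relation row are constant on the bridges. Shrinking either one slightly preserves feasibility, so both vanish by (F2). By symmetry, the subject rows do not depend on the slice and the relation rows are constant on each slice. So (F2) also shows that each first-hop relation row has gap exactly $1$ between the two slices.

On the correct bridge, the relation row thus contributes $1/2$. The subject row contributes its mean gap over all bridges, which is $1+o(1)$. The best answer has logit $x(1-1/n)>0$. Hence $L\le3/2+o(1)<2$, and the accuracy is exactly $1/2$. ∎

### B.6 Proof for Corollary 1

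We have $\|W\|_*=\min\frac12(\|E\|_F^2+\|W_{\rm proj}\|_F^2)$ over the factorizations of $W$. So a global minimizer gives a minimizer $W$ of the convex function $\mathcal L(W)+\mu\|W\|_*$. Its average $\bar W$ over all symmetries is also a minimizer.

Cross-entropy is strictly convex in the logits modulo constants. Hence $W$ and $\bar W$ have the same logits on each training prompt, up to a constant. The identity
$$f(a,r,s)=f(a,r)+f(b,s)-f(b)$$
extends this to the OOD queries. The claim for shift datasets now follows from Theorem 3(a), and is trivial for $C=1$.

For the injective dataset we use the argument of Rosset et al. (2003). Let $W^\star$ solve (P), and put $R=\|\bar W\|_*/\|W^\star\|_*$. As $\mu\to0$ the optimal value tends to zero, so $R\to\infty$. Optimality gives $\mathcal L(\bar W)\le\mathcal L(RW^\star)=O(e^{-R})$. Every training gap of $\bar W$ is therefore at least $R-O(1)$.

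So every limit point of the bounded family $\bar W/R$ is a symmetric solution of (P), and has positive OOD margins by Theorem 1. By compactness and continuity, the OOD margins of $\bar W$, and hence of $W$, are positive for all sufficiently small $\mu$. ∎
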